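# Supracompetitive Pricing Under AI Monoculture with Many Sellers and Many Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Hu (2026) show that a shared AI model, retrained on its users' profits, can learn supracompetitive prices once its output fidelity passes a threshold. Their theorem covers two sellers, two prices, and a one-parameter payoff table. We study the same learning rule with any finite numbers of sellers and prices. For separable profits, tests on pairs of prices guarantee global convergence to competitive pricing. We compute the exact threshold in three markets. In a linear Bertrand oligopoly with $K$ equally spaced prices centered at the Nash price, it is only of order $1/K$. We also answer Cao and Hu's question about the number of sellers: entry can raise the threshold, lower it, or leave it unchanged, and we find its exact range. At high fidelity, we classify the long-run outcomes for every profit function without ties. Learning converges almost surely. With finite batches, it can settle near a price exactly when every profitable deviation from that price would lower profits if all sellers copied it. Under standard conditions, these are all the prices from the competitive price to the monopoly price. Large batches select the monopoly price from all but a small fraction of initial propensities.

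## 1. Introduction

Sellers who take their prices from one AI model tend to move together. If the provider retrains that model on the sellers' profits, a high price is credited with the benefit of the rivals' high prices that accompanied it. The model can then learn to raise prices although no seller intends to coordinate.

Cao and Hu (2026) formalize this mechanism in a duopoly with a high and a low price. Their main result is a phase transition in the *output fidelity* $\rho$, the probability that a seller posts the price that the model currently favors. The threshold is $(1+\sqrt{(2-r)/r})/2$, where $r\in(1,2)$ indexes the payoffs. Below it, learning ends at the low price. Above it, a second stable outcome appears. They ask how the threshold depends on the number of sellers.

Their analysis follows the sign of a scalar drift. With three or more prices, the learning dynamics are multidimensional and convergence itself requires a new argument. This leads to our question: in a market with many sellers and many prices, when does a shared model learn to price competitively, and which prices does it learn otherwise?

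**Model.** There are $N$ sellers and $K$ prices. In each round, the model draws a latent mode from a probability vector $\theta$, its *propensity*. Each seller follows that mode with probability $\rho$. After every $b$ rounds, the model updates $\theta$ by exponential weights on inverse-probability-weighted profits. For $N=K=2$, this is exactly Cao and Hu's rule.

**Results.** We first extend the phase transition. For separable profits, we construct a global Lyapunov function whose sign needs to be checked only on pairs of prices (Proposition 1). We then obtain exact thresholds in three markets (Proposition 2), one of which contains Cao and Hu's as a special case. In the linear Bertrand market, the range of fidelities that guarantees competition shrinks to zero as the price menu grows.

We next vary the number of sellers (Proposition 3). The duopoly threshold persists for all $N$ if profit is linear in the share of high-priced rivals. It tends to $1$ if one low-priced rival destroys the benefit of coordination. It falls to $1/r$, the lowest possible value, if a majority of high-priced rivals secures that benefit.

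Our most general result concerns high fidelity (Propositions 4 and 5). It imposes no demand structure. We prove almost-sure convergence, list all possible limits, and find the order of the volume of each basin of attraction. Bistability is the two-price case of a folk theorem, with one stable outcome for every price between competition and monopoly. Finally, we show that large batches select the monopoly outcome (Proposition 6).

## 2. Literature Review

We draw on three lines of work.

**Algorithmic monoculture and shared pricing models.** Kleinberg and Raghavan (2021) study the welfare cost of a common algorithm. The closest paper to ours is Cao and Hu (2026), from which we take the latent mode, the fidelity parameter, and the update rule. Han et al. (2027) add a buyer who optimizes prompts and derive a second threshold. Their model retains two sellers and a scalar propensity. Keppo et al. (2026) find experimentally that collusion among language-model agents weakens as sellers are added.

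**Algorithmic collusion.** Correlated experimentation is a known source of high prices (Hansen et al. 2021, Banchio and Mantegazza 2022). Light and Wang (2026) connect it to conjectural-variations equilibria. In those papers, each seller runs a separate learner. Our interval of stable prices recalls the kinked demand curve of Sweezy (1939), in which rivals match cuts but not increases. Here the asymmetry comes from retraining, and no seller reacts to another.

**Learning dynamics.** Our mean dynamics are a replicator equation with frequency-dependent assortment, studied for two actions by Bergstrom (2003). We use the chain-transitivity theory of Benaïm (1999) and adapt Pemantle's (1990) argument for avoiding unstable points (see also Brandière and Duflo 1996). Our reduction to pairs maximizes a convex function over a slice of the simplex. Ordentlich and Polyanskiy (2022) use this device for strong data processing constants.

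## 3. Model

**The pricing game.** Each of $N\ge2$ identical sellers posts one of the prices $x_1<\dots<x_K$, with $K\ge2$. We refer to prices by their indices. A seller who posts $a$ against the rival profile $s$ earns $u(a,s)$, which is symmetric in $s$. Write
$$U_{ca}=u\bigl(c,(a,\dots,a)\bigr).$$
Thus $U_{aa}$ is the profit at the common price $a$, and $U_{ca}$ is the profit from deviating to $c$. We assume throughout that $U_{aa}>0$ for all $a$.

**Shared AI model.** In each round, a mode $m$ is drawn from $\theta$. Given $m$, the sellers independently post $a$ with probability $Q_{ma}$, where
$$Q_{mm}=\rho\in(1/K,1),\qquad Q_{ma}=(1-\rho)q_{ma}\quad(a\ne m).$$
The weights $q_{ma}>0$ are fixed, with $\sum_{a\ne m}q_{ma}=1$. Errors are *uniform* if $q_{ma}=1/(K-1)$. A seller posts $a$ with probability $P_a(\theta)=\sum_m\theta_mQ_{ma}>0$.

**Preference update mechanism.** The model keeps scores $z_n\in\mathbb R^K$, starting from any $z_0$, and sets $\theta_{n,a}\propto\exp(z_{n,a})$. At step $n$, it observes the prices $S_i^{(\ell)}$ and profits $\Pi_i^{(\ell)}$ from $b$ independent rounds. It then updates
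$$z_{n+1}=z_n+\gamma_nD_n,\qquad D_{n,a}=\frac1{Nb}\sum_{\ell=1}^b\sum_{i=1}^N\frac{\Pi_i^{(\ell)}\mathbf 1\{S_i^{(\ell)}=a\}}{P_a(\theta_n)}.\tag{1}$$
Here $\gamma_n=\eta/(n+1)^\alpha$, with $\alpha\in(1/2,1]$ and $\eta\in(0,1]$.

Let $A_{am}$ be the expected profit from posting $a$ when the mode is $m$. The conditional mean of $D_{n,a}$ is $f_a(\theta_n)$, where
$$f_a(\theta)=\mathbb E[\Pi\mid S=a]=\frac{\sum_m\theta_mQ_{ma}A_{am}}{P_a(\theta)}.\tag{2}$$
We write $b=\infty$ for the large-batch recursion, in which $D_n=f(\theta_n)$.

**Definition 1 (Sustainable Prices).** A price $a$ is *sustainable* if no price $c$ satisfies both $U_{ca}>U_{aa}$ and $U_{cc}>U_{aa}$. Profits have *no ties* if $U_{ca}\ne U_{aa}$ and $U_{cc}\ne U_{aa}$ whenever $c\ne a$. In that case, the *monopoly price* $a^*$ is the maximizer of $U_{aa}$.

## 4. Analysis

The mean dynamics of (1) are
$$\dot\theta_a=F_a(\theta):=\theta_a\bigl(f_a(\theta)-\bar f(\theta)\bigr),\qquad \bar f=\sum_c\theta_cf_c.\tag{3}$$
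The field $F$ is smooth near the simplex and leaves every face invariant. We denote the vertices by $e_a$.

A rest point is *hyperbolic* if no eigenvalue of its Jacobian has zero real part, and *stable* if all have negative real part. It is *saturated* if $f_c\le\bar f$ there for every $c$. The Jacobian is block triangular. Its eigenvalues are those within the face of the prices in use, together with $f_c-\bar f$ for each unused price $c$.

A nonempty compact invariant set is *internally chain transitive* if, for every $T>0$, each of its points can be joined to each of its points by one or more orbit segments in the set, of duration at least $T$, with arbitrarily small jumps. Such a set is connected. The next lemma collects standard tools.

**Lemma 1 (ODE Tracking).** *Let $1\le b\le\infty$, and let $\mathcal L$ be the set of limit points of $(\theta_n)$. The following statements hold almost surely. They also hold for every solution of (3) that starts in the interior.*

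*(i) The set $\mathcal L$ is internally chain transitive.*

*(ii) If $f_a>f_c$ on $\mathcal L$, then $\theta_{n,c}\to0$. In particular, if $\theta_n$ converges, its limit is a saturated rest point.*

*Now let $\mathcal L$ be any internally chain transitive set of a smooth field, and let $V$ be smooth.*

*(iii) If $\dot V$ has one strict sign on $\mathcal L\cap\{V=v\}$, this intersection is empty. If $\dot V$ has one strict sign on $\mathcal L$ outside a finite set, then $\mathcal L$ is a single point.*

### 4.1. Large-Batch Regime

This subsection analyzes the dynamics (3), which govern the large-batch recursion. By Lemma 1, **each convergence statement below holds from every interior $\theta_0$, for $b=\infty$ and almost surely for every finite $b$.**

Suppose first that errors are uniform, and put
$$\sigma=\frac{1-\rho}{K-1},\qquad \lambda=\rho-\sigma,\qquad w(t)=\frac{\lambda t}{\lambda t+\sigma}.$$
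A seller then copies the mode with probability $\lambda$ and otherwise draws uniformly from all $K$ prices. Equation (2) becomes
$$f_a(\theta)=w(\theta_a)A_{aa}+\bigl(1-w(\theta_a)\bigr)(A\theta)_a.\tag{4}$$
A frequent price is thus evaluated largely as if the mode agreed with it. A rare price is evaluated as a unilateral deviation.

For $a<c$, let $\Delta_{ac}(t)$ be the value of $f_c-f_a$ at $(1-t)e_a+te_c$. Clearing denominators in (2) gives
$$P_aP_c\,\Delta_{ac}(t)=t(1-t)G_0-\rho\sigma\bigl[(1-t)^2G_1+t^2G_2\bigr],\tag{5}$$
where
$$G_0=\rho^2(A_{cc}-A_{aa})-\sigma^2(A_{ac}-A_{ca}),\qquad G_1=A_{aa}-A_{ca},\qquad G_2=A_{ac}-A_{cc}.$$
We say that the pair *passes the two-price test* if $\Delta_{ac}<0$ on $[0,1]$. By (5), this means
$$G_1>0,\qquad G_2>0,\qquad G_0<2\rho\sigma\sqrt{G_1G_2}.$$

Call profits *separable* if $u(a,s)=g_a+k_a\phi(s)$, where $k_a>0$, $\phi$ is nondecreasing in each rival's price, and $\phi(m,\dots,m)$ is strictly increasing in $m$. Linear, exponential, and constant-elasticity demands for substitutes all give separable profits at positive margins.

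**Proposition 1 (Reduction to Pairs of Prices).** *Let errors be uniform and profits separable.*

*(i) If every pair passes the two-price test, then $\theta_n\to e_1$.*

*(ii) Suppose that $u(a,s)$ is strictly decreasing in $a$ and that $\Delta_{12}(t)>0$ for some $t$. Let $t_+$ be the larger zero of $\Delta_{12}$ in $(0,1)$. Then $e_1$ and $(1-t_+)e_1+t_+e_2$ are both stable.*

We now give exact thresholds for three markets, each with arbitrary $N$. Write $\bar x$ for the rivals' average price.

*Market I (two prices).* The prices are $L<H$. If $j$ rivals post $H$, a seller earns
$$u=2-(2-r)\mathbf 1\{a=H\}+r\varphi(j),\qquad 1<r<2.$$
Here $\varphi$ is nondecreasing, with $\varphi(0)=0$ and $\varphi(N-1)=1$. For $N=2$, this is Cao and Hu's game. Define
$$\Gamma(\rho)=\mathbb E\,\varphi\bigl(\mathrm{Bin}(N-1,\rho)\bigr)-\mathbb E\,\varphi\bigl(\mathrm{Bin}(N-1,1-\rho)\bigr).$$

*Market II (additive profits).* The menu is arbitrary and $u=g(x_a)+\beta\bar x$. The function $g$ is strictly decreasing and strictly concave, and $\beta(x_2-x_1)>g(x_1)-g(x_2)$.

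*Market III (linear Bertrand).* Profit is $u=x_a(d-x_a+\beta\bar x)$, with $d>0$ and $0<\beta<1$. The Nash price is $x^\circ=d/(2-\beta)$. The menu consists of the $K=2J+1\ge3$ positive prices $x^\circ+j\delta$, $|j|\le J$, where $0<(1-\beta)\delta<\beta x^\circ$.

The *competitive price* $a^\circ$ is the lowest price in Markets I and II, and the Nash price in Market III. The last inequality in Markets II and III says that a joint move one step above $a^\circ$ is profitable.

**Proposition 2 (Exact Fidelity Thresholds).** *Let errors be uniform. In each market, the corresponding equation has a unique root $\rho_c\in(1/K,1)$:*
$$\begin{aligned}
\text{I:}\quad&(2\rho-1)\,\Gamma(\rho)=\frac{2-r}{r},\\
\text{II:}\quad&\frac{(\rho-\sigma)^2}{\rho+\sigma}=\frac{g(x_1)-g(x_2)}{\beta(x_2-x_1)},\\
\text{III:}\quad&\frac{\beta\lambda x^\circ}{\delta}(\rho^2-\sigma^2)=\Bigl(\sigma+\rho\sqrt{1-\beta\lambda}\Bigr)^2.
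\end{aligned}$$
*Let $E$ be the open edge from $e_{a^\circ}$ to $e_{a^\circ+1}$.*

*(i) If $\rho<\rho_c$, then $\theta_n\to e_{a^\circ}$.*

*(ii) If $\rho=\rho_c$, then $\theta_n$ converges to $e_{a^\circ}$ or to the unique rest point in $E$.*

*(iii) If $\rho>\rho_c$, then $e_{a^\circ}$ is stable, and $E$ contains a stable supracompetitive rest point $\theta^+$.*

*In Market III, moreover, $\rho_c<3(1+1/\beta)/K$.*

For $N=2$, equation I reads $(2\rho-1)^2=(2-r)/r$, which gives Cao and Hu's threshold. The next result describes all larger markets of this form.

**Proposition 3 (The Number of Sellers).** *Consider Market I. Let $\rho_N^{\rm maj}$ be the threshold for $\varphi(j)=\mathbf 1\{j>(N-1)/2\}$, and let $\rho_N^{\rm all}$ be the threshold for $\varphi(j)=\mathbf 1\{j=N-1\}$.*

*(i) If $\varphi$ is linear, then $\rho_c=(1+\sqrt{(2-r)/r})/2$ for every $N$.*

*(ii) As $\varphi$ varies, $\rho_c$ takes exactly the values in $[\rho_N^{\rm maj},\rho_N^{\rm all}]$.*

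*(iii) The sequence $\rho_N^{\rm maj}$ is nonincreasing, with limit $1/r$. The sequence $\rho_N^{\rm all}$ is nondecreasing, and $N(1-\rho_N^{\rm all})\to\log\frac r{2-r}$.*

Fragmentation therefore protects competition when one discounter can take the market. It can weaken competition when a few discounters matter little.

We now drop separability and uniform errors.

**Proposition 4 (A Folk Theorem at High Fidelity).** *Let $N$, $K$, $q$, and $u$ be arbitrary, and suppose that profits have no ties. There is $\bar\rho<1$ such that the following statements hold for all $\rho\in(\bar\rho,1)$.*

*(i) The dynamics (3) have finitely many rest points, all hyperbolic, and $\theta_n$ converges to one of them.*

*(ii) There is exactly one stable rest point $\theta^a$ for each sustainable price $a$, and there are no others. For $c\ne a$,*
$$\theta^a_c=\begin{cases}0,&U_{ca}<U_{aa},\\[2pt] (1-\rho)\,q_{ac}\dfrac{U_{ca}-U_{aa}}{U_{aa}-U_{cc}}+O\bigl((1-\rho)^2\bigr),&U_{ca}>U_{aa}.\end{cases}$$

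*(iii) Let $n(a)$ be the number of prices $c$ with $U_{cc}>U_{aa}$. As $\rho\to1$, the basin of $\theta^a$ under (3) has volume of exact order $(1-\rho)^{n(a)}$. The basin of $\theta^{a^*}$ fills a share $1-O(1-\rho)$ of the simplex.*

A profitable deviation gains weight while it is rare. Once its weight is of order $1-\rho$, a substantial share of its appearances are rounds in which the rivals post it too. If such rounds are less profitable, its growth stops. Otherwise, it displaces the prevailing price.

**Corollary 1 (From Competition to Monopoly).** *Suppose that profits have no ties and that $U_{aa}$ increases up to $a^*$ and decreases afterward. Suppose also that some price $a^\circ\le a^*$ has two properties. From any common price $a\ne a^\circ$, a unilateral step toward $a^\circ$ is profitable. From any common price $a\ge a^\circ$, no unilateral increase is profitable. Then the sustainable prices are exactly $a^\circ,\dots,a^*$.*

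Linear Bertrand profits without ties satisfy these conditions on any menu containing $x^\circ$. Indeed, $U_{aa}$ is a concave quadratic in $x_a$ with its peak above $x^\circ$, and
$$U_{ca}-U_{aa}=(x_c-x_a)\bigl[(1-\beta)(x^\circ-x_a)+(x^\circ-x_c)\bigr].$$

**Example 1 (Refining the Menu).** Take Market III with $d=3.1$ and $\beta=0.45$, so that $x^\circ=2$. The menu $\{1,2,3\}$ has $\rho_c\approx0.88$. The menu $\{1.0,1.1,\dots,3.0\}$ has $\rho_c\approx0.20$, above which a mixture of $2.0$ and $2.1$ is stable. For $\rho$ near $1$, the finer menu has exactly nine stable outcomes, concentrated at $2.0,2.1,\dots,2.8$. The competitive basin has volume of order $(1-\rho)^{10}$. ∎

### 4.2. Finite-Batch Regime

With finite batches, the limit is random. We can identify the values that it takes.

**Proposition 5 (Limits for Finite Batch Size).** *Fix $b<\infty$ and any interior $\theta_0$. Every stable rest point is the limit of $\theta_n$ with positive probability. Every other hyperbolic rest point is the limit with probability zero. Consequently:*

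*(i) In Markets I–III, $\theta_n\to e_{a^\circ}$ has probability one if $\rho<\rho_c$, and probability strictly between zero and one if $\rho>\rho_c$.*

*(ii) Under the conditions of Proposition 4, $\theta_n\to\theta^a$ almost surely for some random sustainable price $a$. Each sustainable price occurs with positive probability.*

The last result shows which of these outcomes large batches favor.

**Proposition 6 (Selection of the Monopoly Price).** *Suppose that profits have no ties. There are $c,C>0$ and $\rho_0<1$, depending only on $u,q,\alpha,\eta$, such that for all $\rho\in(\rho_0,1)$, all $1\le b\le\infty$, and all interior $\theta_0$ with $\theta_{0,a^*}\ge C(1-\rho)$,*
$$\mathbb P\bigl(\theta_n\to\theta^{a^*}\bigr)\ge1-4\exp\bigl(-c\,b(1-\rho)^2\bigr).$$

The initial model therefore need not favor the monopoly price. A weight of order $1-\rho$ on that price suffices, however the remaining weight is distributed.

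## 5. Conclusion

The phase transition of Cao and Hu (2026) extends to many sellers and many prices, but its policy implications change. Adding sellers need not raise the threshold. On a fine Bertrand menu, noise guarantees the competitive outcome only when recommendations are almost uniform. At high fidelity, every price from competition to monopoly can persist, and large batches favor monopoly.

Some questions remain open. Our exact thresholds require uniform errors and do not cover logit demand with many prices. The constant $\bar\rho$ is not explicit and depends on the menu. Between $\rho_c$ and $\bar\rho$, we exhibit two stable outcomes but do not classify all limits. We also do not extend Cao and Hu's $O(1/\sqrt b)$ bound on the region of uncertain selection.

## Online Appendix: Proofs

Let $\mathcal H_n$ be the history before batch $n$. Put $\xi_{n+1}=D_n-f(\theta_n)$, which is a bounded martingale difference. With $\Sigma(\theta)=\operatorname{diag}(\theta)-\theta\theta^\top$, we have $F=\Sigma f$. Taylor's formula gives
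$$\theta_{n+1}=\theta_n+\gamma_n\bigl[F(\theta_n)+\Sigma(\theta_n)\xi_{n+1}\bigr]+O(\gamma_n^2).\tag{A.1}$$

For uniform errors, we use the following notation:
$$\varepsilon=\frac\sigma\lambda,\qquad W=w(\tfrac12)=\frac{\lambda}{\rho+\sigma},\qquad \omega(t)=(1-t)w(t)+t\,w(1-t).$$
Direct calculation gives
$$\omega(t)=\frac{(1+2\varepsilon)\,t(1-t)}{t(1-t)+\varepsilon+\varepsilon^2}.$$
Thus $\omega$ has maximum $W$, attained only at $t=1/2$. We also have
$$(1-t)w(t)\le W,\qquad w(t)\le w(1)=\frac{2W}{1+W},\qquad \lambda\le W<1.\tag{A.2}$$

### Proof of Lemma 1

(i) We use the following result of Benaïm (1999, Section 4 and Theorem 5.7). Suppose that a bounded sequence satisfies $\theta_{n+1}=\theta_n+\gamma_n(F(\theta_n)+\zeta_{n+1}+o(1))$, with $F$ Lipschitz, bounded martingale differences $\zeta_n$, $\sum\gamma_n=\infty$, and $\sum\gamma_n^2<\infty$. Then its limit set is almost surely internally chain transitive. So is the limit set of any bounded orbit. The result applies to (A.1).

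(ii) The martingale $\sum_k\gamma_k\xi_{k+1}$ is bounded in $L^2$ and so converges almost surely. If $f_a>f_c$ on the compact set $\mathcal L$, then $(f_a-f_c)(\theta_n)$ eventually exceeds a positive constant. Hence $z_{n,a}-z_{n,c}\to\infty$ and $\theta_{n,c}\to0$. For an orbit, use $\frac{d}{dt}\log(\theta_a/\theta_c)=f_a-f_c$ instead.

A limit of $\theta_n$ is a rest point by (i), so $f_a=\bar f$ on its support. If $f_c>\bar f$ there for some $c$, every weight in the support would tend to zero. This is impossible.

(iii) Replacing $V$ by $-V$ if necessary, assume that the sign is positive. Let $\Phi$ be the flow and let $\mathcal C=\mathcal L\cap\{V\ge v\}$. Orbits from $\mathcal C$ lie in $\mathcal L\cap\{V>v\}$ at all positive times. Hence, for $t\ge1$, $\Phi_t(\mathcal C)$ lies in the compact set $\Phi_1(\mathcal C)$, on which $V\ge v+2\iota$ for some $\iota>0$.

A chain from $\mathcal C$ with durations at least one and small enough jumps therefore ends where $V\ge v+\iota$. So no point of $\mathcal L$ with $V=v$ can be joined to itself, and there is no such point.

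Under the second hypothesis, it follows that $V$ takes finitely many values on $\mathcal L$. By connectedness, $V$ is constant there. By invariance, $\dot V=0$ there. Thus $\mathcal L$ is finite and connected. ∎

### Proof of Proposition 1

Let $h_m$ be the mean of $\phi(s)$ in mode $m$. Couple the modes by using the same copying decisions and the same uniform draws. All rivals copy with positive probability, so $h_1<\dots<h_K$. Put $V(\theta)=\sum_a\theta_ah_a$. Since $A_{am}=g_a+k_ah_m$, equation (4) gives
$$f_a=g_a+k_aV+k_aw(\theta_a)(h_a-V).\tag{A.3}$$

*Part (i).* On the slice $\{V=v\}$ of the simplex,
$$\dot V=\sum_a\theta_a(h_a-v)(g_a+k_av)+\sum_ak_a(h_a-v)^2\frac{\theta_a^2}{\theta_a+\varepsilon}.$$
The first sum is linear in $\theta$ and the second is convex. So $\dot V$ is convex on each slice.

A slice is defined by two linear equations in the nonnegative orthant. Its extreme points therefore have at most two positive coordinates. At a point in the open edge from $e_a$ to $e_c$, with $a<c$,
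$$\dot V=\theta_a\theta_c(h_c-h_a)\Delta_{ac}(\theta_c)<0.$$
At a vertex, $\dot V=0$, and each slice contains at most one vertex. By convexity, $\dot V<0$ everywhere except at the vertices.

Lemma 1(iii) now shows that $\theta_n$ converges to a vertex. For $a>1$, the vertex $e_a$ is not saturated, because $\Delta_{1a}(1)<0$. The limit is therefore $e_1$.

We record an extension for later use. Suppose that $\Delta_{12}$ is negative on $[0,1]$ except at one interior zero, and that all other pairs pass. That zero lies on a slice with $h_1<v<h_2$, which contains no vertex. The same argument shows that the limit is either this point or $e_1$.

*Part (ii).* Each column of $A$ is strictly decreasing. The eigenvalues at $e_1$ are $A_{c1}-A_{11}<0$, so $e_1$ is stable.

Also, $\Delta_{12}$ is negative at both endpoints. By (5), it has two simple zeros in $(0,1)$, and $\Delta_{12}'(t_+)<0$. This gives a negative eigenvalue along the edge. At that rest point, for $c\ge3$,
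$$f_c=(A\theta)_c<(A\theta)_2\le f_2=\bar f,$$
where the weak inequality follows from (A.3) and $V<h_2$. The remaining eigenvalues are thus negative. ∎

### Proof of Proposition 2

*Step 1: Markets I and II.* Both markets are separable with $k_a=1$, and $u$ is strictly decreasing in the seller's own price. By (A.3),
$$\Delta_{ac}(t)=(h_c-h_a)\omega(t)-(g_a-g_c).$$

In Market I, $h_H-h_L=r\Gamma(\rho)$ and $W=2\rho-1$. The product $(2\rho-1)\Gamma(\rho)$ increases strictly from $0$ to $1$.

In Market II, $h_c-h_a=\beta\lambda(x_c-x_a)$, and $\lambda W$ increases strictly from $0$ to $1$. By strict concavity, $(g(x_a)-g(x_c))/(x_c-x_a)$ is uniquely minimized by the pair $(1,2)$.

In both markets, the stated equation therefore has a unique root, and $\max_t\Delta_{12}(t)$ has the sign of $\rho-\rho_c$. All other pairs pass when $\rho\le\rho_c$. Parts (i)–(iii) follow from Proposition 1 and the extension recorded in its proof.

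*Step 2: The threshold in Market III.* Index prices by $j\in\{-J,\dots,J\}$ and measure profits in units of $\delta^2$. Put
$$X=x^\circ/\delta>J,\qquad \kappa=\beta\lambda,\qquad \chi=\kappa X.$$
In mode $m$, a rival's mean price is $x^\circ+\lambda m\delta$. Hence $A_{jm}=X^2-j^2+(\chi+\kappa j)m$. Writing $\mu=\sum_jj\theta_j$ and $w_j=w(\theta_j)$, we obtain from (4)
$$f_0-f_j=j^2-\kappa j\mu-\chi w_0\mu-(\chi+\kappa j)w_j(j-\mu).\tag{A.4}$$
In particular,
$$\Delta_{01}(t)=-1+\kappa\bigl[t+(X+1)(1-t)w(t)+Xt\,w(1-t)\bigr].\tag{A.5}$$

The maximum of (A.5) over $t$ is continuous and strictly increasing in $\rho$. Its limits at the two ends of $(1/K,1)$ are $-1$ and $\beta(X+1)-1>0$. It therefore vanishes at a unique $\rho_c$.

For this pair, $G_1=1$, $G_2=1-\kappa$, and $G_0=\rho^2(\chi+\kappa-1)-\sigma^2(\chi+1)$. By (5), the maximum vanishes exactly when $G_0=2\rho\sigma\sqrt{1-\kappa}$. This rearranges to equation III.

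For $\rho\le\rho_c$, the inequality $\Delta_{01}(1/2)\le0$ reads
$$\chi W\le1-\tfrac12\kappa(1+W)<1.\tag{A.6}$$
Put $y=K\lambda$. Since $X>J\ge K/3$ and $\sigma\le1/K$, we have $\chi>\beta y/3$ and $W\ge y/(y+2)$. So (A.6) gives $\beta y^2<3(y+2)$, and hence $y<3/\beta+2$. At $\rho=\rho_c$, this yields $\rho_c\le(y+1)/K<3(1+1/\beta)/K$.

*Step 3: Elimination of prices when $\rho\le\rho_c$.* We prove two claims.

(a) *If $i\ge1$ and $\theta$ is supported in $[-i,i]$, then $f_0>f_{-i}$.*

For $j=-i$, the last term of (A.4) contributes $(\chi-\kappa i)w_{-i}(i+\mu)\ge0$. If $\mu\le0$, the other terms total at least $(1-\kappa)i^2>0$. If $\mu>0$, then $\mu\le(1-\theta_0)i$. By (A.2) and (A.6), they then total at least $i^2-\chi Wi>0$.

(b) *If $i\ge2$ and $\theta$ is supported in $[-i+1,i]$, then $f_0>f_i$.*

Suppose first that $\mu\in[0,i]$. With $w_0$ and $w_i$ held fixed, (A.4) is affine in $\mu$, so it suffices to check the endpoints. We use (A.2), (A.6), and $i\le i^2/2$. At $\mu=0$, the value is at least
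$$i^2\Bigl[1-\frac{W(\chi+2\kappa)}{1+W}\Bigr]>0,$$
because $W(\chi+2\kappa)\le1+\kappa W<1+W$. At $\mu=i$, the value is at least
$$i^2\Bigl[1-\kappa-\frac{\chi W}{1+W}\Bigr]\ge i^2\Bigl[\frac W{1+W}-\frac\kappa2\Bigr]>0,$$
because $\kappa<W<1$.

Suppose next that $\mu<0$. We have $i-\mu\le(1-\theta_i)(2i-1)$ and $2i-1\le3i^2/4$. Dropping nonnegative terms from (A.4) gives
$$f_0-f_i\ge i^2-\kappa i^2w_i-\chi W(2i-1)\ge i^2\Bigl[\frac14-\kappa\Bigl(\frac{2W}{1+W}-\frac{3(1+W)}8\Bigr)\Bigr].$$
The expression in round brackets increases on $[0,1]$ and equals $1/4$ at $W=1$. Hence $f_0-f_i\ge i^2(1-\kappa)/4>0$, which proves (b).

Apply (a) and (b) alternately with Lemma 1(ii). They eliminate the prices $-J,J,-J+1,\dots,2,-1$ in turn, so $\mathcal L$ lies in the closed edge from $e_0$ to $e_1$. On this edge, $\dot\theta_1=\theta_1(1-\theta_1)\Delta_{01}(\theta_1)$. This is negative except at the endpoints and, when $\rho=\rho_c$, at one interior point. By Lemma 1(iii), $\theta_n$ converges to one of these points. The vertex $e_1$ is not saturated, because $\Delta_{01}(1)=\kappa-1<0$. This proves (i) and (ii).

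*Step 4: Stability when $\rho>\rho_c$.* The eigenvalues at $e_0$ are $-j^2$ for $j\ne0$. By (5), the larger zero $t$ of $\Delta_{01}$ lies in $(0,1)$ and has $\Delta_{01}'(t)<0$. At this zero, (A.5) implies $\chi t\,w(1-t)<1$. For every $j\notin\{0,1\}$, equation (A.4) then gives
$$f_0-f_j=j^2-\kappa jt-\chi t\,w(1-t)>0.$$
The rest point is therefore stable. ∎

### Proof of Proposition 3

Put $\ell=N-1$ and $r_0=(2-r)/r$. A pointwise larger $\Gamma$ gives a smaller threshold.

(i) For linear $\varphi$, we have $\Gamma=2\rho-1$.

(ii) Every $\varphi$ is a convex combination of the step functions $\mathbf 1\{j\ge k\}$, $1\le k\le\ell$. For such a step function, $\Gamma$ equals
$$\Gamma_k=\sum_{j\ge k}\binom\ell j\bigl[\rho^j(1-\rho)^{\ell-j}-(1-\rho)^j\rho^{\ell-j}\bigr].$$
The summand has the sign of $j-\ell/2$. So $\Gamma_k$ is largest at $k=\lfloor\ell/2\rfloor+1$. It is smallest at $k=1$ and $k=\ell$, where it equals $\rho^\ell-(1-\rho)^\ell$. This gives the two bounds. Mixtures of the two extreme functions attain every intermediate threshold, by continuity.

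(iii) In the majority case, $\Gamma$ is the total variation distance between samples of size $\ell$ from the Bernoulli laws with means $\rho$ and $1-\rho$. It is nondecreasing in $\ell$ and tends to $1$ for each $\rho>1/2$. The threshold is therefore nonincreasing, with limit $(1+r_0)/2=1/r$.

In the other case, increasing $\ell$ by one lowers $\Gamma$ by $\rho(1-\rho)[\rho^{\ell-1}-(1-\rho)^{\ell-1}]\ge0$. At the threshold, $\rho^\ell\ge r_0$, so $\rho\to1$. The threshold equation then gives $\rho^\ell\to r_0$, and hence $\ell(1-\rho)\to\log(1/r_0)$. ∎

### Proof of Proposition 4

Put $\tau=1-\rho$, which we take to be small. Let $R=\max u-\min u$ and $\nu=\min_{a\ne c}|U_{aa}-U_{cc}|>0$. Constants in this proof do not depend on $\tau$.

*Step 1: Internally chain transitive sets lie near vertices.* Equation (2) and $P_c\ge\rho\theta_c$ give $\theta_c|f_c-A_{cc}|\le R\tau/\rho$. Also, $|A_{cm}-U_{cm}|\le(N-1)R\tau$. For $\rho\ge1/2$, it follows that
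$$\sum_c\theta_c|f_c(\theta)-U_{cc}|\le C_0\tau,\qquad C_0=(2K+N)R.\tag{A.7}$$

Let $B_j$ consist of the $j$ prices with the largest values of $U_{cc}$, and put $\Theta_j=\sum_{c\in B_j}\theta_c$. For $1\le j<K$,
$$\dot\Theta_j=\sum_{c\in B_j,\ c'\notin B_j}\theta_c\theta_{c'}(f_c-f_{c'})\ge\nu\Theta_j(1-\Theta_j)-C_0\tau.$$
With $C_1=4C_0/\nu$, this implies
$$\dot\Theta_j\ge C_0\tau>0\qquad\text{whenever }C_1\tau\le\Theta_j\le1-C_1\tau.\tag{A.8}$$

By Lemma 1(iii), an internally chain transitive set avoids all these levels. At any of its points, take the first $j$ with $\Theta_j>1-C_1\tau$. The price $a$ of rank $j$ then satisfies
$$\theta_a>1-2C_1\tau.\tag{A.9}$$
By connectedness, the same $a$ works throughout the set. We call it the *leading price*. This conclusion applies in particular to every rest point.

*Step 2: The rescaled dynamics decouple.* Fix $a$. For $c\ne a$, put
$$y_c=\frac{\theta_c}\tau,\qquad y_c^*=q_{ac}\frac{U_{ca}-U_{aa}}{U_{aa}-U_{cc}}.$$
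Fix a box $\mathcal Y=[0,\bar y]^{K-1}$, with $\bar y$ larger than $2C_1$ and every $y_c^*$. For $c\ne a$,
$$f_c=\frac{\rho y_cA_{cc}+\sum_{m\ne c}\theta_mq_{mc}A_{cm}}{\rho y_c+\sum_{m\ne c}\theta_mq_{mc}}.\tag{A.10}$$
The entries of $A$ are polynomials in $\tau$. So (3) becomes $\dot y=G^\tau(y)$, with $G$ smooth in $(\tau,y)$ near $\{0\}\times\mathcal Y$. At $\tau=0$, we have $\bar f=U_{aa}$ and
$$G^0_c(y)=y_c\,\frac{(U_{cc}-U_{aa})y_c+q_{ac}(U_{ca}-U_{aa})}{y_c+q_{ac}}.$$

This component depends only on $y_c$. It has a zero at $0$, with derivative $U_{ca}-U_{aa}\ne0$. If $y_c^*>0$, it has one more nonnegative zero, at $y_c^*$, where the derivative has the sign of $U_{cc}-U_{aa}$. The four cases are as follows.

| | $U_{cc}<U_{aa}$ | $U_{cc}>U_{aa}$ |
|---|---|---|
| $U_{ca}<U_{aa}$ | $0$ stable | $0$ stable, $y_c^*$ unstable |
| $U_{ca}>U_{aa}$ | $0$ unstable, $y_c^*$ stable | $0$ unstable |

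Thus $G^0$ is a gradient field with finitely many zeros in $\mathcal Y$, all hyperbolic. It has a stable zero exactly when $a$ is sustainable, and that zero is unique.

By the implicit function theorem, each zero $y^0$ continues to a locally unique zero $y^\tau=y^0+O(\tau)$ of $G^\tau$. The continuation is hyperbolic and has the same stability. It also has the same support, because the theorem can be applied within the invariant coordinate subspace of $y^0$. Hence it is a rest point in the simplex.

*Step 3: There are no other internally chain transitive sets.* Suppose otherwise. Then there are $\tau_k\to0$ and internally chain transitive sets $\mathcal L_k$, none of which is one of the continued zeros. By Step 1, after passing to a subsequence, they have the same leading price and lie in $\mathcal Y$. We may also assume that they converge in Hausdorff distance to a compact set $\mathcal L$.

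Continuous dependence of solutions shows that $\mathcal L$ is invariant for $G^0$. It is also internally chain transitive. Indeed, a chain in $\mathcal L_k$ can be cut into segments with durations in $[T,2T]$. Replace the starting point of each segment by a nearest point of $\mathcal L$, and replace $G^{\tau_k}$ by $G^0$. This changes every jump by an amount that tends to zero uniformly as $k\to\infty$.

Apply Lemma 1(iii) to the potential of $G^0$. It shows that $\mathcal L=\{y^0\}$ for a zero $y^0$. Let $\Lambda=DG^0(y^0)$, an invertible diagonal matrix, and put
$$V(y)=(y-y^\tau)^\top\Lambda\,(y-y^\tau).$$
On a small fixed ball around $y^0$, and for small $\tau$, the matrix $DG^\tau$ is close to $\Lambda$. Since $\Lambda^2$ is positive definite, $\dot V>0$ on this ball except at $y^\tau$. For large $k$, the set $\mathcal L_k$ lies in the ball. Lemma 1(iii) gives $\mathcal L_k=\{y^{\tau_k}\}$, a contradiction.

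Together with Lemma 1(i) and Step 2, this proves (i) and (ii). The table also gives the following fact.

(†) *Let $a$ be sustainable. A saturated rest point with leading price $a$, and with no weight on $B=\{c:U_{cc}>U_{aa}\}$, equals $\theta^a$.*

To see this, note that $y_c=0$ implies $f_c-\bar f=U_{ca}-U_{aa}+O(\tau)$. Saturation therefore forces $y_c>0$ whenever $U_{ca}>U_{aa}$. Every coordinate of the corresponding zero of $G^0$ is then at its stable value.

*Step 4: Basin volumes.* Let $a$ be sustainable and let $B$ be as in (†). If $B$ is nonempty and its total weight is at least $C_1\tau$, then (A.8) keeps it so. Since $\theta^a$ has no weight on $B$, its basin lies in $\{\sum_{c\in B}\theta_c<C_1\tau\}$. This set has volume $O(\tau^{n(a)})$.

For the lower bound, fix a small $\zeta>0$ and consider
$$\Omega=\{\theta:\ \theta_a\ge1-\zeta,\ \ \theta_c\le\zeta\tau\text{ for all }c\in B\}.$$
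On $\Omega$, equations (A.7) and (A.10) give $f_c-\bar f=U_{ca}-U_{aa}+O(\zeta+\tau)$ for $c\in B$. Because $a$ is sustainable, this is below a negative constant when $\zeta$ and $\tau$ are small. At points of $\Omega$ with $\theta_a=1-\zeta$, equation (A.7) gives $f_a-\bar f\ge\nu\zeta-O(\tau)>0$.

Hence $\Omega$ is forward invariant, and the weight on $B$ tends to zero within it. By Lemma 1 and Step 3, an orbit in $\Omega$ with all weights positive converges to a saturated rest point. Its leading price is $a$, so (†) identifies it as $\theta^a$. The volume of $\Omega$ is at least a constant times $\tau^{n(a)}$.

Finally, consider an interior orbit starting with $\theta_{a^*}\ge C_1\tau$. By (A.8), it eventually remains in $\{\theta_{a^*}>1-C_1\tau\}$. By (†), it converges to $\theta^{a^*}$. These initial conditions form a share $1-O(\tau)$ of the simplex. ∎

### Proof of Corollary 1

If $a<a^\circ$, the deviation to $a+1$ raises profit both unilaterally and jointly. If $a>a^*$, the deviation to $a-1$ does. If $a^\circ\le a\le a^*$, no increase is unilaterally profitable, and every joint decrease lowers profit. ∎

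### Proof of Proposition 5

Call a batch *unanimous at $a$* if every seller posts $a$ in every round. Such a batch has conditional probability at least $(\min Q)^{Nb}>0$. It gives $D_n=(U_{aa}/P_a(\theta_n))e_a$.

*Step 1: Stable rest points have positive probability.* Let $\theta^*$ be stable. Choose a positive definite quadratic form $V$ in $\theta-\theta^*$ and a level $v>0$ such that $\dot V<0$ on $\{0<V\le v\}$. Choose scores $z'$ whose propensity satisfies $V<v/4$.

Consider the history in which each batch is unanimous at a price minimizing $z_{n,a}-z'_a$. That coordinate rises by an amount between two positive multiples of $\gamma_n$, and the others do not move. Since $\sum\gamma_n=\infty$, the largest coordinate of $z_n-z'$ increases infinitely often. At each such step, the range of the coordinates becomes $O(\gamma_n)$. At other steps, the range does not increase. It therefore tends to zero. Thus $V(\theta_n)\le v/4$ has positive probability for every large $n$.

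By (A.1), there is a constant $C$ such that $V(\theta_k)+C\sum_{j\ge k}\gamma_j^2$ is a nonnegative supermartingale until $V$ first exceeds $v$. Take $n$ so large that $C\sum_{j\ge n}\gamma_j^2\le v/4$. Starting from $V(\theta_n)\le v/4$, the process stays in $\{V\le v\}$ with probability at least $1/2$. On that event, Lemma 1 gives $\theta_n\to\theta^*$.

*Step 2: Noise near an unstable rest point.* Let $\theta^*$ be hyperbolic and not stable. By Lemma 1(ii), we may assume that it is saturated. Its unstable subspace then lies in the tangent space $\mathcal T$ of its supporting face.

The stable manifold theorem gives a smooth map $\psi$, defined near $\theta^*$, whose zero set is the local stable manifold. We can take $D\psi(\theta^*)$ to be the projection onto the unstable subspace along the stable one. By invariance of the manifold, $D\psi\,F=M(\theta)\psi$ for a continuous matrix $M$. Here $M(\theta^*)$ is the unstable block of the Jacobian. For a suitable inner product, it follows that $\langle\psi,D\psi\,F\rangle\ge0$ on a small neighborhood $\mathcal N$ of $\theta^*$.

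Put $Y_k=\psi(\theta_k)$ and $\zeta_{k+1}=D\psi(\theta_k)\Sigma(\theta_k)\xi_{k+1}$. At $\theta^*$, a batch unanimous at a price $a$ in the support makes $\Sigma\xi$ a positive multiple of $e_a-\theta^*$. These vectors span $\mathcal T$, so at least one has a nonzero unstable projection. After shrinking $\mathcal N$, we therefore have $\mathbb E[|\zeta_{k+1}|^2\mid\mathcal H_k]\ge2c$ on $\mathcal N$, for some $c>0$.

For $\theta_k\in\mathcal N$ and large $k$, equation (A.1) gives
$$Y_{k+1}=Y_k+\gamma_k\bigl(D\psi\,F(\theta_k)+\zeta_{k+1}\bigr)+O(\gamma_k^2).$$
Shrinking $\mathcal N$ once more, we obtain
$$\mathbb E\bigl[|Y_{k+1}|^2-|Y_k|^2\mid\mathcal H_k\bigr]\ge(2c-C|Y_k|-C\gamma_k)\gamma_k^2\ge c\gamma_k^2,\tag{A.11}$$
$$|Y_{k+1}|\ge|Y_k|+\gamma_k\bigl\langle Y_k/|Y_k|,\zeta_{k+1}\bigr\rangle-C\gamma_k^2.\tag{A.12}$$
We interpret $Y_k/|Y_k|$ as zero when $Y_k=0$.

*Step 3: Escape.* Put $s_n^2=\sum_{k\ge n}\gamma_k^2$, so that $s_n\to0$ and $\gamma_n/s_n\to0$. Let $\ell=\sqrt{c/8}$. Fix a large $n$, and let $T$ be the first $k\ge n$ at which $\theta_k\notin\mathcal N$ or $|Y_k|\ge\ell s_n$.

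On $\{T>n\}$, we have $|Y_{k\wedge T}|\le2\ell s_n$ for all $k\ge n$. Summing (A.11) gives
$$4\ell^2s_n^2\ge c\,s_n^2\,\mathbb P(T=\infty\mid\mathcal H_n).$$
Hence $\mathbb P(T<\infty\mid\mathcal H_n)\ge1/2$.

Suppose that $T<\infty$ and $\theta_T\in\mathcal N$. Sum the martingale terms of (A.12) from time $T$ until the exit from $\mathcal N$. The resulting martingale has conditional variance at most $Cs_n^2$. By the one-sided maximal Chebyshev inequality, it stays above $-\ell s_n/2$ with probability at least $c'=\ell^2/(4C+\ell^2)$. On that event, $|Y_k|\ge\ell s_n/2-Cs_n^2>0$ until the exit.

Let $\mathcal E_m$ be the event that $\theta_k\in\mathcal N$ for all $k\ge m$ and $\theta_k\to\theta^*$. We have shown that $\mathbb P(\mathcal E_m\mid\mathcal H_n)\le1-c'/2$ for all large $n$. Lévy's zero–one law gives $\mathbb P(\mathcal E_m)=0$. Taking the union over $m$ shows that $\mathbb P(\theta_n\to\theta^*)=0$.

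Parts (i) and (ii) now follow from Propositions 2 and 4. ∎

### Proof of Proposition 6

We use $\tau,R,\nu,C_0,C_1$ from the proof of Proposition 4. Put $\Theta_n=\theta_{n,a^*}$ and $\ell_n=\log(\Theta_n/(1-\Theta_n))$, and define
$$\Psi_n(v)=\log\sum_{a\ne a^*}\frac{\theta_{n,a}}{1-\Theta_n}\exp(v_a).$$
Then $\ell_{n+1}-\ell_n=\gamma_nD_{n,a^*}-\Psi_n(\gamma_nD_n)$.

*Step 1: Drift and noise.* Write $f=f(\theta_n)$ and $\pi_n=\nabla\Psi_n(\gamma_nf)$, a probability vector. The Hessian of $\Psi_n$ lies between zero and the identity. Hence
$$\ell_{n+1}-\ell_n\ge I_n+\gamma_n\zeta_{n+1}-\tfrac12\gamma_n^2|\xi_{n+1}|^2,\tag{A.13}$$
where
$$I_n=\gamma_nf_{a^*}-\Psi_n(\gamma_nf),\qquad \zeta_{n+1}=\xi_{n+1,a^*}-\pi_n\cdot\xi_{n+1}.$$

Since $\gamma_n\le1$, we have $I_n\ge-R$ and $\pi_{n,a}\le e^R\theta_{n,a}/(1-\Theta_n)$. Convexity of $\Psi_n$ gives
$$\Psi_n(\gamma_nf)\le\gamma_n(U_{a^*a^*}-\nu)+\gamma_n\sum_{a\ne a^*}\pi_{n,a}(f_a-U_{aa}).$$
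Combining this with (A.7),
$$\frac{I_n}{\gamma_n}\ge\nu-\frac{C_0\tau}{\Theta_n}-\frac{e^RC_0\tau}{1-\Theta_n}.$$
For small $\tau$, it follows that $I_n\ge0$ whenever $2C_1\tau\le\Theta_n\le1/2$.

*Step 2: A bound for all times.* Let $\mathcal G$ be the event
$$\sup_n\Bigl|\sum_{k<n}\gamma_k\zeta_{k+1}\Bigr|\le1\qquad\text{and}\qquad\sum_k\gamma_k^2|\xi_{k+1}|^2\le2.$$
It is certain when $b=\infty$.

For finite $b$, conditionally on $\mathcal H_n$, the variable $\zeta_{n+1}$ and each coordinate of $\xi_{n+1}$ are averages of $b$ independent centered variables bounded by $O(1/\tau)$. The maximal Azuma–Hoeffding inequality bounds the probability that the first condition fails by $2\exp(-cb\tau^2)$.

Hoeffding's inequality also gives $\mathbb E\exp(c'b\tau^2|\xi_{k+1}|^2)\le2$ for a small $c'>0$. Apply Jensen's inequality with the weights $\gamma_k^2/\sum_j\gamma_j^2$, and then Markov's inequality. After decreasing $c$, this bounds the probability that the second condition fails by $2\exp(-cb\tau^2)$. Thus $\mathbb P(\mathcal G)\ge1-4\exp(-cb\tau^2)$.

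*Step 3: The barrier.* On $\mathcal G$, the last two terms of (A.13) sum to at least $-3$ over every time interval. Let $\underline\ell$ be the log-odds of $2C_1\tau$, and take $\tau$ so small that $\underline\ell<-R-3$. With $C=4e^3C_1$, the condition $\Theta_0\ge C\tau$ implies $\ell_0\ge\underline\ell+3$.

Suppose that, on $\mathcal G$, there is a first time $n$ with $\ell_n<\underline\ell$. If $\ell_k\le0$ for all $k<n$, then every earlier $I_k$ is nonnegative, so $\ell_n\ge\ell_0-3\ge\underline\ell$. Otherwise, sum (A.13) from the last $k<n$ with $\ell_k>0$. Only $I_k$ can be negative, so $\ell_n\ge-R-3>\underline\ell$. Both cases are contradictions.

Thus $\Theta_n\ge2C_1\tau$ for all $n$ on $\mathcal G$. By Proposition 4 and Lemma 1, $\theta_n$ converges almost surely to a saturated rest point. On $\mathcal G$, inequality (A.9) forces its leading price to be $a^*$. By (†), the limit is $\theta^{a^*}$. ∎
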